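\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\va}{\mathbf a}\newcommand{\vb}{\mathbf b}
\newcommand{\ve}{\mathbf e}\newcommand{\vl}{\mathbf l}
\newcommand{\vp}{\mathbf p}\newcommand{\vq}{\mathbf q}
\newcommand{\vr}{\mathbf r}\newcommand{\vu}{\mathbf u}
\newcommand{\vw}{\mathbf w}\newcommand{\vx}{\mathbf x}
\newcommand{\vz}{\mathbf z}\newcommand{\vo}{\mathbf 0}
\newcommand{\cX}{\mathcal X}\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\lnN}{\ln^{*}\!N}
\newcommand{\Rq}{R^{(\vq)}_T}

\title{Optimal Shifting Regret for Unbounded Losses\\ and Experts with Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

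\begin{document}
\maketitle

\begin{abstract}
We study the aggregation of shifting experts that report confidence levels and suffer
signed unbounded losses. We construct a parameter-free algorithm whose regret, for all
partitions of time into segments at once, is within a constant factor of the bounds for
AdaHedge restarted on each segment. (1) The bound in terms of loss ranges is minimax
optimal, up to a constant, for every sequence of ranges and every partition.
(2) The small-loss bound charges each segment only for its own losses and its own range,
and contains no logarithm of the horizon $T$. (3) The same algorithm has a second-order
bound in which $\ln T$ is replaced by a data-dependent term; this term cannot be omitted.
For $k$ switches, the factors $k\ln T$ and $k^2\ln^2T$ in the theorem of V'yugin and
Trunov become $\sqrt k$ and $k$. The losses and the confidence levels may be chosen by
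an adversary.
\end{abstract}

\section{Introduction}

We work in the Hedge setting of \citet{FrS97}. At step $t$ the learner chooses a
distribution $\vw^*_t$ on $N\ge2$ experts, observes their losses $\vl_t\in\mathbb R^N$
and suffers the loss $h_t=(\vw^*_t\cdot\vl_t)$. The losses can have any sign and any
size. As in \citet{BlM07} and \citet{GSE14}, each expert $i$ announces in advance a
confidence level $p_{i,t}\in[0,1]$, and the one-step regret to this expert is
$r_{i,t}=p_{i,t}(h_t-l_{i,t})$.

Following \citet{HeW98}, we let the comparator change. The steps $1,\dots,T$ are divided
into consecutive segments $I_0,\dots,I_k$, and the comparison vector $\vq_t$, a
distribution on the experts, is constant on each segment. The confidence shifting regret is
\[
\Rq=\sum_{t=1}^T(\vq_t\cdot\vr_t)=\sum_{t=1}^T\sum_{i=1}^Nq_{i,t}p_{i,t}(h_t-l_{i,t}).
\]
The learner knows neither $T$, nor $k$, nor the segments. The remaining notation is
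collected in Table~\ref{tab}.

For one segment and full confidence, the AdaHedge algorithm of \citet{follow} has regret
$O(\sqrt{U_T\ln N}+S_T\ln N)$ and $O(\sqrt{S_TQ_T\ln N}+S_T\ln N)$.
\citet{VT18} combined it with Fixed Share and with confidence levels. Their main theorem
states that
\begin{align}
\Rq&\le\tfrac12\gamma_{k,T}\sqrt{U_T\lnN}
 +\gamma_{k,T}\left(\tfrac23\lnN+1\right)S_T,\label{old1}\\
\Rq&\le\gamma_{k,T}\sqrt{S_T\bar Q_T\lnN}
 +\gamma_{k,T}\left(\left(\gamma_{k,T}+\tfrac23\right)\lnN+1\right)S_T.\label{old2}
\end{align}
Here $\gamma_{k,T}=(k+2)(\ln T+1)$, and $\bar Q_T$ is an upper bound for $Q_T$ that does
not involve $h_t$. They asked whether their rate for bounded losses is tight, and whether
the term quadratic in $k$ is needed.

Two lines of work give better bounds. The first uses excess losses. Its methods include
those of \citet{GSE14}, AdaNormalHedge \citep{LuS15}, and Squint \citep{KvE15}, with
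versions for an unknown range \citep{MKE19} and for a changing environment \citep{NvE22}.
The result closest to ours is due to \citet{CLW21}. For losses in $[0,1]$ they obtain the
shifting regret
\begin{equation}\label{clw}
O\Big(\sum_{j=0}^k\Big(\sqrt{V(I_j)\ln(NT)}+\ln(NT)\Big)\Big),
\end{equation}
and their method extends to an unknown maximal range. Such bounds adapt to the data, but
each segment pays a logarithm of the horizon. Logarithmic factors are also present in the
recent Lipschitz-adaptive interval bounds of \citet{XWZZ26}.

The second line starts with the RESET algorithm of \citet{PHMH24}. For losses in $[0,1]$
it attains
\begin{equation}\label{reset}
O\Big(\sum_{j=0}^k\min\big\{|I_j|,\sqrt{|I_j|\ln N}\big\}\Big)
\end{equation}
for all partitions at once. \citet{IRESET} extended this approach to strongly convex and
exp-concave losses. The bound (\ref{reset}) is free of $\ln T$ and already settles the
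first question of V'yugin and Trunov. However, it requires a known bound on the losses,
and it does not improve when the losses or their ranges are small.

Our first contribution is an algorithm, CascadeHedge, whose bounds are both
data-dependent and free of $\ln T$. It needs no information about the losses and allows
confidence levels. Each segment contributes only its own AdaHedge bound, so an outlier in
one segment does not raise the price of the others. To our knowledge no such guarantee
was known, even with full confidence. The same algorithm satisfies (\ref{reset}) and a
sharper form of (\ref{clw}).

Our second contribution is a pair of lower bounds. One of them, together with the upper
bound, determines the minimax shifting regret up to a constant for every sequence of loss
ranges. The other shows that a bound in terms of the quantities $V(I_j)$ cannot be free
of the horizon.

Section~\ref{sec-alg} contains the algorithm and the main result, Theorem~\ref{main}.
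The lower bounds are stated in Section~\ref{sec-low}. All proofs are in
Sections~\ref{app-main} and~\ref{app-tech}.

\begin{table}[t]
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
$l^-_t=\min_il_{i,t}$, $l^+_t=\max_il_{i,t}$, $s_t=l^+_t-l^-_t$
 & extreme losses and loss range\\
$r_{i,t}=p_{i,t}(h_t-l_{i,t})$ & one-step regret, $|r_{i,t}|\le s_t$\\
$\hat l_{i,t}=p_{i,t}l_{i,t}+(1-p_{i,t})h_t=h_t-r_{i,t}$
 & virtual loss, $l^-_t\le\hat l_{i,t}\le l^+_t$\\
$S(I)=\max_{t\in I}s_t$, $U(I)=\sum_{t\in I}s_t^2$
 & maximal range and sum of squared ranges\\
$V(I)=\sum_{t\in I}\sum_iq_{i,t}r_{i,t}^2$ & sum of squared excess losses\\
$X(I)=\sum_{t\in I}((\vq_t\cdot\hat\vl_t)-l^-_t)$
 & loss of the comparator above the minimum\\
$Y(I)=\sum_{t\in I}(l^+_t-(\vq_t\cdot\hat\vl_t))$
 & loss of the comparator below the maximum\\
$Q(I)=X(I)Y(I)/(X(I)+Y(I))$ & small-loss quantity\\
$S_T$, $U_T$, $Q_T$ & the values for $I=\{1,\dots,T\}$\\
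$\lnN=\max\{1,\ln N\}$, $x_\pm=\max\{0,\pm x\}$, $0/0=0$ & conventions
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

\section{Online loss allocation algorithm}\label{sec-alg}

We assume that $\|\vp_t\|_1>0$ for all $t$. Given nonnegative weights $w_{i,t}$, the
learner predicts
\begin{equation}\label{pred}
w^*_{i,t}=\frac{w_{i,t}p_{i,t}}{\sum_{m=1}^Nw_{m,t}p_{m,t}},
\end{equation}
or $\vw^*_t=\vp_t/\|\vp_t\|_1$ if the denominator vanishes. In both cases
$(\vw_t\cdot\vr_t)=0$.

Our weights have the form $w_{i,t}=(b_{i,t}-b_{N+i,t})_+$, where
$\vb_t\in\mathbb R^{2N}$ is a nonnegative vector of bets on and against the experts. The
bets are trained on the gains $\vz_t\in\mathbb R^{2N}$ defined by
\begin{equation}\label{z}
z_{i,t}=\begin{cases}r_{i,t}&\text{if }w_{i,t}>0,\\
(r_{i,t})_+&\text{if }w_{i,t}=0,\end{cases}
\qquad z_{N+i,t}=-z_{i,t},\qquad1\le i\le N.
\end{equation}
If $w_{i,t}=0$ then $(b_{i,t}-b_{N+i,t})z_{i,t}\le0$. Hence
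\begin{equation}\label{orth}
(\vb_t\cdot\vz_t)\le(\vw_t\cdot\vr_t)=0.
\end{equation}

Put $\sigma_t=\|\vz_t\|_\infty\le s_t$, and let $\sigma_*$ be the first nonzero term of
this sequence. The numbers $2^m\sigma_*$, $m\in\mathbb Z$, are called \emph{levels}; they
serve as inverse learning rates. Let $B_t$ be the least level that is at least
$\max_{\tau\le t}\sigma_\tau$, with $B_t=0$ as long as this maximum is zero. Step $t$ is
\emph{regular} if $0<\sigma_t\le B_{t-1}$, and is a \emph{record} if $\sigma_t>B_{t-1}$.

For each $n\in\{1,2,4,8,\dots\}$ the algorithm maintains a \emph{cascade}, which has one
\emph{unit} for each level $\lambda$. The state $\vx^{n,\lambda}$ of a unit belongs to
\[
\cX=\Big\{(x_0,x_1,\dots,x_{2N}):\ x_i\ge0,\ \sum_ix_i\le1\Big\}.
\]
The unit places the bets $x_1,\dots,x_{2N}$ and copies the bets of the unit below it with
weight $x_0$. Thus the state $\ve_0=(1,0,\dots,0)$ passes the lower bets on unchanged,
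and the state $\vo$ blocks them. Cascade $n$ uses the constants
\[
\eps_n=e^{-4n},\qquad\alpha_0=\eps_n,\qquad\alpha_i=\frac{\eps_n}{2N}\quad(1\le i\le2N).
\]
A unit of level $\lambda$ is updated with gains $\rho_0,\dots,\rho_{2N}$, where
$|\rho_i|\le\lambda/8$, by the rule
\begin{equation}\label{upd}
x'_i=\Big(\theta\,(x_i+\alpha_i)\Big(1+\frac{\rho_i}\lambda-\frac{\rho_i^2}{\lambda^2}\Big)
-\alpha_i\Big)_+,\qquad0\le i\le2N.
\end{equation}
Here $\theta$ is the largest number in $(0,1]$ for which $\vx'\in\cX$.

\medskip
\noindent\textbf{CascadeHedge}
\smallskip\hrule\smallskip
{\small
\noindent Put $B_0=0$. Every unit starts in the state $\ve_0$.

\noindent FOR $t=1,2,\dots$
\begin{enumerate}
\item Let $\cW_t$ be the set of levels in $[B_{t-1}/t^2,\,8tB_{t-1}]$; it is empty if
$B_{t-1}=0$. For each cascade $n\le t$, and for $\lambda\in\cW_t$ in increasing order,
compute
\[
\vb^{n,\lambda}_t=x^{n,\lambda}_0\,\vb^{n,\lambda/2}_t
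+(x^{n,\lambda}_1,\dots,x^{n,\lambda}_{2N}),
\]
where $\vb_t^{n,\lambda/2}=\vo$ for the lowest $\lambda$. Let $\vb^n_t$ be the last vector
computed, or $\vo$ if $\cW_t$ is empty.
\item Put $\vb_t=\sum_{n\le t}e^n\vb^n_t$ and $w_{i,t}=(b_{i,t}-b_{N+i,t})_+$.
Receive $\vp_t$ and predict by (\ref{pred}).
\item Receive $\vl_t$ and compute $h_t$, $\vz_t$, $\sigma_t$ and $B_t$.
\item \textbf{Loss Update.} If $t$ is regular, apply (\ref{upd}) to every unit with
$n\le t$, $\lambda\in\cW_t$ and $\lambda\ge8\sigma_t$, using
$\rho_0=(\vb^{n,\lambda/2}_t\cdot\vz_t)$ and $\rho_i=z_{i,t}$ for $i\ge1$.
\item \textbf{Scale Update.} If $t$ is a record, reset $\vx^{n,\lambda}$ to $\vo$ for all
$n$ and all $\lambda\in(8B_{t-1},8B_t]$.
\end{enumerate}
\noindent ENDFOR
}
\smallskip\hrule\medskip

A unit that has never been updated need not be stored. Step $t$ involves $O(\ln^2(2t))$
units, and each of them takes $O(N\ln N)$ arithmetic operations if $\theta$ is found by
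sorting. The predictions do not change when $l_{i,t}$ is replaced by $cl_{i,t}+d_t$ with
$c>0$.

Several ingredients are borrowed. Letting a slow learner override the faster ones is the
idea of RESET; related chains appear in \citet{KaP11} and \citet{DaM19}. The rule
(\ref{upd}) joins a Prod-type update \citep{CMS07} with the projection of \citet{HeW01},
written for a shifted entropy as in \citet{BCNS12}. Paying for the second-order term of
one layer with a negative term of the layer below is a device of \citet{CLW21}. Records
are handled in the spirit of \citet{Cut19} and \citet{MKE19}, and (\ref{z}) is the
constraint reduction of \citet{CuO18} and \citet{Cut20}.

Three further features produce the three bounds below. The units are indexed by the scale
of the losses rather than by time, and each skips the steps that are too large for it.
The bets against the experts control the negative gains, which converts a second-order
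bound into a local small-loss bound. Finally, cascade $n$ can lose only an exponentially
small amount, so all cascades can be added together.

For a segment $I$, define
\begin{equation}\label{psi}
\Psi(I)=\min_{J\subseteq I}\Big(\sum_{t\in J}s_t+\sqrt{U(I\setminus J)\lnN}\Big).
\end{equation}
The set $J$ collects the outliers. In particular, $\Psi(I)\le\sqrt{U(I)\lnN}$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. For any losses and
confidence levels, any $T$, any partition $I_0,\dots,I_k$ and any comparison vectors that
are constant on its segments, CascadeHedge satisfies
\begin{align}
\Rq&\le C\sum_{j=0}^k\Psi(I_j),\label{A}\\
\Rq&\le C\sum_{j=0}^k\Big(\sqrt{S(I_j)Q(I_j)\lnN}+S(I_j)\lnN\Big),\label{B}\\
\Rq&\le C\sum_{j=0}^k\Big(\sqrt{V(I_j)(\lnN+\Gamma)}+S(I_j)(\lnN+\Gamma)\Big),\label{C}
\end{align}
where
\begin{equation}\label{Gamma}
\Gamma=\ln\left(e+\frac{\sum_j\sqrt{U(I_j)}}{\sum_j\big(\sqrt{V(I_j)}+S(I_j)\big)}\right)
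\le\ln\Big(e+\max_j\sqrt{|I_j|}\Big).
\end{equation}
\end{theorem}

Suppose that the losses lie in $[0,1]$ and all $p_{i,t}=1$. Then (\ref{A}) implies
(\ref{reset}), and (\ref{C}) implies (\ref{clw}). If the comparator suffers the loss $L_j$
on $I_j$, then (\ref{B}) gives $O(\sum_j(\sqrt{L_j\ln N}+\ln N))$, however long the
segments are. This follows from neither (\ref{clw}) nor (\ref{reset}).

Theorem~\ref{main} can be weakened to the form of (\ref{old1}) and (\ref{old2}).

\begin{corollary}\label{cor}
For any $T$ and any sequence of comparison vectors with at most $k$ switches,
\begin{align}
\Rq&\le C\sqrt{(k+1)U_T\lnN},\label{cor1}\\
\Rq&\le C\sqrt{(k+1)S_TQ_T\lnN}+C(k+1)S_T\lnN.\label{cor2}
\end{align}
\end{corollary}

Since $Q_T\le\bar Q_T$, the term quadratic in $k$ in (\ref{old2}) is unnecessary, and so
are all the factors $\ln T$.

\textbf{Remark 1.} Let $\pi$ be a positive prior on the experts, and put
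$\alpha_i=\alpha_{N+i}=\eps_n\pi_i/2$. Let $K_j=1+\sum_iq_{i,t}\ln(q_{i,t}/\pi_i)$ for
$t\in I_j$. Then (\ref{A}) and (\ref{C}) hold with $K_j$ in place of $\lnN$ on $I_j$,
provided that the $j$th terms of both sums in (\ref{Gamma}) are multiplied by
$\sqrt{K_j}$.

\textbf{Remark 2.} Suppose that the experts issue forecasts $c_{i,t}$, evaluated by a
convex loss function. The loss of the forecast $\sum_iw^*_{i,t}c_{i,t}$ is at most $h_t$.
Its confidence shifting regret is therefore at most $\Rq$, and the same bounds apply.

\section{Lower bounds}\label{sec-low}

In this section all confidence levels equal one.

\subsection{Arbitrary loss ranges}

The bound (\ref{A}) cannot be improved by more than a constant factor, even by a learner
that is told the ranges and the partition beforehand.

\begin{proposition}\label{low1}
Fix $N\ge2$, numbers $s_1,\dots,s_T\ge0$ and a partition $I_0,\dots,I_k$. For every
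algorithm there are losses with the ranges $s_t$, and comparison vectors constant on the
segments, such that $\Rq\ge\frac18\sum_j\Psi(I_j)$.
\end{proposition}

The proof is a weighted form of the usual random-sign argument. Expressions like
(\ref{psi}) are familiar from the tails of Rademacher sums \citep{MoS90}. The same
construction shows that both terms of (\ref{B}) are needed.

\subsection{Second-order bounds}

It is natural to ask whether $\Gamma$ can be deleted from (\ref{C}). It cannot, even for
two experts and two switches.

\begin{proposition}\label{low2}
Let $N=2$, let $T$ be sufficiently large, and let $\Lambda>0$. Suppose that an algorithm
guarantees $\Rq\le\sum_j(\sqrt{\Lambda V(I_j)}+\Lambda)$ for all losses in $\{0,1\}$, all
partitions with $k\le2$ and all comparison vectors constant on the segments. Then
$\Lambda\ge\frac1{57}\lfloor\frac12\log_4T\rfloor$.
\end{proposition}

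\section{Conclusion}

For signed unbounded losses and experts with confidence, not knowing the switching times
and the scale of the losses costs only a constant factor in the bounds of AdaHedge. The
resulting bound in terms of the ranges is optimal for every sequence of ranges and every
partition.

The constant $C$ given by our proof is large, so (\ref{old1}) and (\ref{old2}) may be
numerically smaller for moderate $k$ and $T$. We have not tested the algorithm on data.
The bound (\ref{C}) also does not cover every known second-order result. For $k=0$ the
iterated logarithm of Squint can be smaller than $\Gamma$, and \citet{CLW21} allow the
losses to be centered at arbitrary predictions.

\appendix

\section{Main lemma}\label{app-main}

If $\sigma_t=0$ for all $t\le T$, then $r_{i,t}\le z_{i,t}=0$ and Theorem~\ref{main} is
trivial. We therefore assume that $B_T>0$.

Fix a cascade $n$ and write $\eps=\eps_n$. Note that $\sum_{i=0}^{2N}\alpha_i=2\eps$. For
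vectors with coordinates greater than $-\alpha_i$, define the shifted relative entropy
\[
D(\vu\|\vx)=\sum_{i=0}^{2N}\Big((u_i+\alpha_i)\ln\frac{u_i+\alpha_i}{x_i+\alpha_i}
-u_i+x_i\Big)\ge0.
\]
For a distribution $\va$ on $\{1,\dots,2N\}$ put
$\kappa(\va)=\sum_ia_i\ln(\eps a_i/\alpha_i)\in[0,\ln 2N]$. Put also
$f_\lambda(\rho)=\rho-2\rho^2/\lambda$.

\begin{lemma}\label{unit}
Let $\vx,\vu\in\cX$.
\begin{itemize}
\item[(i)] $D(\vo\|\vx)\le1$, $D(\ve_0\|\vx)\le6n$, and
$D((0,\va)\|\vx)\le\kappa(\va)+6n$ for every distribution $\va$.
\item[(ii)] Let $|\rho_i|\le\sigma\le\lambda/8$ for all $i$, and let $\vx'$ be given by
(\ref{upd}). Then
\[
\sum_iu_if_\lambda(\rho_i)\le f_{2\lambda}\Big(\sum_ix_i\rho_i\Big)
+\lambda\big(D(\vu\|\vx)-D(\vu\|\vx')\big)+\frac{2\eps\sigma^2}\lambda.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Using $x_i\ge0$, $\sum_ix_i\le1$ and $\ln(1+y)\le y$, we obtain
\[
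D(\vu\|\vx)\le1+\sum_iu_i\ln\Big(1+\frac{u_i}{\alpha_i}\Big)
\le1+\sum_{i:u_i>0}\Big(u_i\ln\frac{u_i}{\alpha_i}+\alpha_i\Big).
\]
The three claims follow, since $1+\ln(1/\eps)+\eps\le6n$.

(ii) For $|y|\le1/8$ we have $\ln(1+y-y^2)\ge y-2y^2$. Indeed, the difference of the two
sides vanishes at $0$, and its derivative $y(1+5y-4y^2)/(1+y-y^2)$ has the sign of $y$.
Put $y_i=\rho_i/\lambda$ and define $\tilde\vx$ by
$\tilde x_i+\alpha_i=(x_i+\alpha_i)(1+y_i-y_i^2)$. Then
\begin{align}
D(\vu\|\tilde\vx)-D(\vu\|\vx)
&=\sum_i\big((x_i+\alpha_i)(y_i-y_i^2)-(u_i+\alpha_i)\ln(1+y_i-y_i^2)\big)\notag\\
&\le\sum_ix_i(y_i-y_i^2)-\sum_iu_i(y_i-2y_i^2)+\sum_i\alpha_iy_i^2.\label{step}
\end{align}
By (\ref{upd}), $x'_i+\alpha_i\ge\theta(\tilde x_i+\alpha_i)$, with equality when $x'_i>0$.
When $x'_i=0$ we have $u_i-x'_i\ge0$. Therefore
\[
D(\vu\|\tilde\vx)-D(\vu\|\vx')-D(\vx'\|\tilde\vx)
=\sum_i(u_i-x'_i)\ln\frac{x'_i+\alpha_i}{\tilde x_i+\alpha_i}
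\ge\ln\theta\sum_i(u_i-x'_i)\ge0.
\]
The last step holds because either $\theta=1$ or $\sum_ix'_i=1$. So $\tilde\vx$ may be
replaced by $\vx'$ on the left of (\ref{step}). Since $\sum_ix_i\le1$, we also have
$\sum_ix_iy_i^2\ge(\sum_ix_iy_i)^2$. Multiplying by $\lambda$ gives the claim.
\end{proof}

Part (ii) has $f_\lambda$ on the left and $f_{2\lambda}$ on the right, so these
inequalities telescope along the cascade. We introduce notation for this.

Let $\cT$ be the set of regular steps $t$ with $n\le t\le T$. For $t\in\cT$ let
$\cA_t=\{\lambda\in\cW_t:\lambda\ge8\sigma_t\}$ be the set of updated levels. It contains
every level in $[8B_{t-1},8tB_{t-1}]$. Put $g_t=(\vb^n_t\cdot\vz_t)$ and
$G_n=\sum_{t\in\cT}g_t$. By induction on $\lambda$ we have
$\|\vb^{n,\lambda}_t\|_1\le1$. Hence $g_t$, and all gains $\rho^\lambda_{i,t}$ given to the
units, are at most $\sigma_t$ in absolute value.

Let $\vx^\lambda_t$ be the state of unit $\lambda$ at the start of step $t$. Put
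\[
\delta^\lambda_t(\vu)=\lambda\big(D(\vu\|\vx^\lambda_t)-D(\vu\|\vx^\lambda_{t+1})\big)
\quad\text{if }t\in\cT,\ \lambda\in\cA_t,
\]
and $\delta^\lambda_t(\vu)=0$ otherwise. For a level $\mu$ put
$\Delta_t(\mu,\vu)=\delta^\mu_t(\vu)+\sum_{\lambda>\mu}\delta^\lambda_t(\ve_0)$.

Let $t\in\cT$ and $\mu\in\cA_t$. Apply Lemma~\ref{unit}(ii) with $\vu$ at level $\mu$ and
with $\ve_0$ at each higher level of $\cA_t$, and add the inequalities. The quantity
$\sum_ix^\lambda_{i,t}\rho^\lambda_{i,t}=(\vb^{n,\lambda}_t\cdot\vz_t)$ equals
$\rho^{2\lambda}_{0,t}$ below the top level and equals $g_t$ at the top. Since
$f_{2\lambda}(g_t)\le g_t$ and $\sum_{\lambda\ge\mu}1/\lambda=2/\mu$, we obtain
\begin{equation}\label{chain}
\sum_iu_if_\mu(\rho^\mu_{i,t})\le g_t+\Delta_t(\mu,\vu)+\frac{4\eps\sigma_t^2}\mu.
\end{equation}

We need two more observations. First, apart from its updates a unit changes only when it
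is reset. This happens at most once, at a step without updates. So for any interval $J$
of steps starting at $t_0$,
\begin{equation}\label{tel}
\sum_{t\in J}\delta^\lambda_t(\vu)\le\lambda D(\vu\|\vx^\lambda_{t_0})
+\chi\,\lambda D(\vu\|\vo),
\end{equation}
where $\chi=1$ if the unit is reset at a step of $J$ other than the last, and $\chi=0$
otherwise. Second, for every level $\mu$,
\begin{equation}\label{early}
\sum_{t\in\cT:\ 8tB_{t-1}<\mu}\sigma_t\le\frac\mu8.
\end{equation}
Indeed, if $\tau$ is the last step in this sum, then the sum has at most $\tau$ terms, each
at most $B_{\tau-1}$.

\begin{lemma}\label{gain}
Let $\tilde U=\sum_{t=1}^T\sigma_t^2$. For every cascade $n$,
\[
-6e^{-2n}\sqrt{\tilde U}\le G_n\le4e^{-n}\sqrt{\tilde U}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the level in $[(\eps\tilde U)^{1/2},2(\eps\tilde U)^{1/2})$, and put
$\mu_t=\max\{\mu,8B_{t-1}\}$. Let $t\in\cT$. If $\mu\le8tB_{t-1}$, then $\mu_t\in\cA_t$,
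and (\ref{chain}) with $\vu=\vo$ gives
$-g_t\le\Delta_t(\mu_t,\vo)+4\eps\sigma_t^2/\mu$. Otherwise $\Delta_t(\mu_t,\vo)=0$ and
$-g_t\le\sigma_t$. By (\ref{early}),
\[
-G_n\le\sum_{t=1}^T\Delta_t(\mu_t,\vo)+\frac{4\eps\tilde U}\mu+\frac\mu8.
\]
We bound the first sum level by level, using (\ref{tel}). A level $\lambda\ge\mu$ enters it
in the following ways.
\begin{itemize}
\item The steps with $\mu_t<\lambda$ form an initial interval, in which a reset can occur
only at the last step. They contribute at most $\lambda D(\ve_0\|\ve_0)=0$.
\item The steps with $\mu_t=\lambda=8B_{t-1}$ form an interval that starts immediately
after the reset of this unit. They contribute at most $\lambda D(\vo\|\vo)=0$.
\item The steps with $\mu_t=\lambda=\mu>8B_{t-1}$ form an initial interval. They
contribute at most $\mu D(\vo\|\ve_0)\le\mu$.
\end{itemize}
Thus $-G_n\le\frac98\mu+4\eps\tilde U/\mu\le6(\eps\tilde U)^{1/2}$, which is the lower
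bound.

Summing (\ref{orth}) over the regular steps gives $\sum_me^mG_m\le0$, where $m$ runs over
the cascades. The lower bounds for $m\ne n$ now yield
$e^nG_n\le6\tilde U^{1/2}\sum_{m\ge1}e^{-m}\le4\tilde U^{1/2}$.
\end{proof}

The main lemma allows a separate learning rate, chosen in hindsight, on each segment.

\begin{lemma}\label{mainlemma}
Fix a cascade $n$ and a partition $I_0,\dots,I_k$. Let $\va_0,\dots,\va_k$ be distributions
on $\{1,\dots,2N\}$, and let $\lambda_0,\dots,\lambda_k$ be any levels. For $t\in I_j$ put
$v_t=\sum_ia_{i,j}z_{i,t}^2$ and
\[
c_t=\begin{cases}(2v_t+4\eps_n\sigma_t^2)/\lambda_j&\text{if }8\sigma_t\le\lambda_j,\\
3\sigma_t&\text{otherwise.}\end{cases}
\]
Then
\begin{equation}\label{ML}
\sum_j\sum_{t\in I_j}(\va_j\cdot\vz_t)\le
\sum_j\Big(\lambda_j\big(2\kappa(\va_j)+25n\big)+\sum_{t\in I_j}c_t\Big)
+200n\max_{t\le T}\sigma_t+4e^{-n}\sqrt{\tilde U}.
\end{equation}
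\end{lemma}

\begin{proof}
For $t\in I_j$ write $\Delta_t=\Delta_t(\lambda_j,(0,\va_j))$. Let $t\in I_j\cap\cT$. There
are three cases.

\emph{Case 1: $\lambda_j\in\cA_t$.} Then $8\sigma_t\le\lambda_j$, and (\ref{chain}) gives
$(\va_j\cdot\vz_t)\le g_t+\Delta_t+c_t$.

\emph{Case 2: $\lambda_j<\mu=\min\cA_t$.} Then $\Delta_t=\Delta_t(\mu,\ve_0)$. Since
$\mu\ge8\sigma_t$, we have $f_\mu(\rho^\mu_{0,t})\ge-\frac54\sigma_t$ and
$4\eps\sigma_t^2/\mu\le\frac12\sigma_t$. So (\ref{chain}) with $\vu=\ve_0$ gives
\[
(\va_j\cdot\vz_t)\le\sigma_t\le g_t+\Delta_t+3\sigma_t.
\]
If $8\sigma_t>\lambda_j$, the last term is $c_t$. Otherwise $\lambda_j$ lies below $\cW_t$,
so $\sigma_t<B_T/(8t^2)$. The terms $3\sigma_t$ of this second kind sum to at most $B_T$.

\emph{Case 3: $\lambda_j>\max\cA_t$.} Then $\lambda_j>8tB_{t-1}$ and $\Delta_t=0$, so
$(\va_j\cdot\vz_t)\le g_t+\Delta_t+2\sigma_t$. By (\ref{early}), these terms $2\sigma_t$ sum
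to at most $\lambda_j/4$ on $I_j$.

A step outside $\cT$ has $\Delta_t=0$ and contributes at most $\sigma_t$ to the left side
of (\ref{ML}). The values of $B_t$ at the records are distinct levels, so the records
contribute at most $2B_T$. The steps $t<n$ contribute at most $(n-1)B_T$, and the other
steps outside $\cT$ have $\sigma_t=0$. Altogether,
\begin{equation}\label{almost}
\sum_j\sum_{t\in I_j}(\va_j\cdot\vz_t)\le G_n+\sum_{t=1}^T\Delta_t+\sum_{t=1}^Tc_t
+\frac14\sum_j\lambda_j+(n+2)B_T.
\end{equation}

It remains to bound $\sum_t\Delta_t$. By (\ref{tel}) and Lemma~\ref{unit}(i),
\[
\sum_{t\in I_j}\delta^{\lambda_j}_t((0,\va_j))\le2\lambda_j(\kappa(\va_j)+6n).
\]
Now fix a level $\lambda$. The term $\delta^\lambda_t(\ve_0)$ occurs on the segments with
$\lambda_j<\lambda$. Split their union into maximal intervals and apply (\ref{tel}) to
each. If an interval starts at step $1$, the first term of (\ref{tel}) is zero. Any other
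interval immediately follows a segment $I_j$ with $\lambda_j\ge\lambda$, and its first term
is at most $6n\lambda$. The second term of (\ref{tel}) is at most $6n\lambda$. It occurs at
most once, and only if $\lambda\le8B_T$. Summing over the levels, we see that the terms
with $\ve_0$ total at most $6n(2\sum_j\lambda_j+16B_T)$. Hence
\[
\sum_{t=1}^T\Delta_t\le\sum_j\lambda_j(2\kappa(\va_j)+24n)+96nB_T.
\]
Substitute this in (\ref{almost}), and use Lemma~\ref{gain} and
$B_T\le2\max_{t\le T}\sigma_t$.
\end{proof}

\section{Technical bounds}\label{app-tech}

Below, $K_j$ denotes a number such that $K_j\ge1$ and $\kappa(\va_j)\le2K_j$. The value
$K_j=\lnN$ is always admissible. In the proofs of (\ref{A}) and (\ref{C}) we take for
$\va_j$ the comparison vector of $I_j$ followed by $N$ zeros. For $i\le N$, (\ref{z}) gives
$z_{i,t}\ge r_{i,t}$ and $|z_{i,t}|\le|r_{i,t}|$. For this choice, therefore,
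\begin{equation}\label{dom}
\Rq\le\sum_j\sum_{t\in I_j}(\va_j\cdot\vz_t),\qquad\sum_{t\in I_j}v_t\le V(I_j).
\end{equation}
The lemmas of Section~\ref{app-main} do not use the uniformity of
$\alpha_1,\dots,\alpha_{2N}$. With the prior of Remark~1 we have
$\kappa(\va_j)=K_j-1+\ln2$, so the proofs of (\ref{A}) and (\ref{C}) also prove that
remark.

\begin{proof}[Proof of (\ref{A})]
Choose any sets $J_j\subseteq I_j$, and put $A_j=\sum_{t\in J_j}s_t$ and
$E_j=U(I_j\setminus J_j)$. Apply Lemma~\ref{mainlemma} with $n=1$. Since
$v_t\le\sigma_t^2\le s_t^2$, both cases of the definition of $c_t$ give
$c_t\le\min\{3s_t,\,24s_t^2/\lambda_j\}$. So the $j$th term on the right of (\ref{ML}) is at
most
\[
29\lambda_jK_j+3A_j+24E_j/\lambda_j.
\]
Take $\lambda_j\in[\sqrt{E_j/K_j},\,2\sqrt{E_j/K_j})$, or let $\lambda_j\to0$ if $E_j=0$.
This gives at most $3A_j+82\sqrt{E_jK_j}$. For the last two terms of (\ref{ML}) use
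$\max_t\sigma_t\le\tilde U^{1/2}\le\sum_j(A_j+\sqrt{E_j})$. It remains to minimize over the
sets $J_j$.
\end{proof}

The other two bounds rest on the following consequence of the main lemma. Put
$\tilde V_j=\sum_{t\in I_j}v_t$ and $\tilde U_j=\sum_{t\in I_j}\sigma_t^2$.

\begin{lemma}\label{second}
For every cascade $n$, every partition and all distributions $\va_j$,
\[
\sum_j\sum_{t\in I_j}(\va_j\cdot\vz_t)\le600\sum_j
\Big(\sqrt{\tilde V_j(K_j+n)}+S(I_j)(K_j+n)+e^{-n}\sqrt{K_j\tilde U_j}\Big).
\]
\end{lemma}

\begin{proof}
Put $F_j=\tilde V_j+\eps_n\tilde U_j$ and $\nu_j=8S(I_j)+\sqrt{F_j/(K_j+n)}$. Take
$\lambda_j\in[\nu_j,2\nu_j)$, or let $\lambda_j\to0$ if $\nu_j=0$. Then
$8\sigma_t\le\lambda_j$ on $I_j$, and the $j$th term on the right of (\ref{ML}) is at most
\[
25\lambda_j(K_j+n)+4F_j/\lambda_j\le400S(I_j)(K_j+n)+54\sqrt{F_j(K_j+n)}.
\]
We have $\eps_n(K_j+n)\le e^{-4n}(1+n)K_j\le e^{-2n}K_j$. Finally,
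$\max_t\sigma_t\le\sum_jS(I_j)$ and $\tilde U^{1/2}\le\sum_j\tilde U_j^{1/2}$.
\end{proof}

\begin{proof}[Proof of (\ref{C})]
Since $\Gamma\ge1$, there is a cascade $n\in[\Gamma,2\Gamma)$. By the definition of
$\Gamma$,
\[
e^{-n}\sum_j\sqrt{K_jU(I_j)}\le\sum_j\sqrt{K_j}\Big(\sqrt{V(I_j)}+S(I_j)\Big).
\]
Now use Lemma~\ref{second}, (\ref{dom}) and $\tilde U_j\le U(I_j)$. The inequality in
(\ref{Gamma}) follows from $U(I_j)\le S(I_j)^2|I_j|$.
\end{proof}

\begin{proof}[Proof of (\ref{B})]
Here we use the bets against the experts. Put
\[
M_j=\max_{i\le N}\Big|\sum_{t\in I_j}z_{i,t}\Big|,\qquad
W_j=\max_{i\le N}\sum_{t\in I_j}z_{i,t}^2,\qquad
R_j=\sum_{t\in I_j}(\vq_t\cdot\vr_t).
\]
Since $r_{i,t}\le z_{i,t}$, we have $R_j\le M_j$. Since $z_{N+i,t}=-z_{i,t}$, some unit
vector $\va_j$ satisfies $\sum_{t\in I_j}(\va_j\cdot\vz_t)=M_j$. Apply Lemma~\ref{second} to
these vectors, with $K_j=\lnN$ and $n\in[\lnN,2\lnN)$. We have $\tilde V_j\le W_j$,
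$\tilde U_j\le NW_j$ and $e^{-n}\le1/N$. Hence, with $C_1=1800$,
\begin{equation}\label{self}
\sum_jM_j\le C_1\sum_j\Big(\sqrt{W_j\lnN}+S(I_j)\lnN\Big).
\end{equation}

Next we bound $W_j$ in terms of $M_j$. Fix $i\le N$ and put
$P=\sum_{t\in I_j}(z_{i,t})_+=\sum_{t\in I_j}(r_{i,t})_+$. Both $h_t$ and $\hat l_{i,t}$
lie in $[l^-_t,l^+_t]$, so
\[
(r_{i,t})_+\le h_t-l^-_t,\qquad
(r_{i,t})_+\le l^+_t-\hat l_{i,t}=(l^+_t-h_t)+r_{i,t}.
\]
Recall that $h_t=(\vq_t\cdot\hat\vl_t)+(\vq_t\cdot\vr_t)$. Summing over $I_j$ gives
$P\le X(I_j)+R_j$ and $P\le Y(I_j)-R_j+M_j$. Since $\min\{X,Y\}\le2XY/(X+Y)$, it follows
that
\[
P\le2Q(I_j)+M_j+(R_j)_-.
\]
Also $\sum_{t\in I_j}|z_{i,t}|=2P-\sum_{t\in I_j}z_{i,t}\le2P+M_j$. Therefore
\[
W_j\le S(I_j)\big(4Q(I_j)+3(M_j+(R_j)_-)\big).
\]
By the inequality of arithmetic and geometric means,
\[
C_1\sqrt{W_j\lnN}\le2C_1\sqrt{S(I_j)Q(I_j)\lnN}+\tfrac12\big(M_j+(R_j)_-\big)
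+\tfrac32C_1^2S(I_j)\lnN.
\]
Substituting this in (\ref{self}) and rearranging, we obtain
\[
\sum_j\big(M_j-(R_j)_-\big)\le\sum_j\Big(4C_1\sqrt{S(I_j)Q(I_j)\lnN}
+(2C_1+3C_1^2)S(I_j)\lnN\Big).
\]
The left side is at least $\Rq$, because $R_j=(R_j)_+-(R_j)_-\le M_j-(R_j)_-$. This proves
(\ref{B}), and with it Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply the Cauchy--Schwarz inequality to (\ref{A}) and (\ref{B}). We have
$\sum_jU(I_j)=U_T$ and $S(I_j)\le S_T$. The function $xy/(x+y)$ is concave and positively
homogeneous for $x,y\ge0$. It is therefore superadditive, so $\sum_jQ(I_j)\le Q_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{low1}]
Let $d=\lfloor\log_2N\rfloor$, so that $d\ge\frac12\lnN$. Label the experts by vectors
$\xi\in\{-1,1\}^d$, using every label at least once. Within a segment $I$, order the
ranges as $s_{(1)}\ge s_{(2)}\ge\dots$, with $s_{(m)}=0$ for $m>|I|$. For $1\le g\le d$, let
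the group $H_g$ consist of the steps of ranks $g,g+d,g+2d,\dots$ At a step $t\in H_g$, an
expert with label $\xi$ suffers the loss $\frac12s_t\xi_g\omega_t$, where the $\omega_t$ are
independent uniform signs. The range at this step is $s_t$, and $\mathbb Eh_t=0$.

The best expert on $I$ has the loss $-\frac12\sum_g|\sum_{t\in H_g}s_t\omega_t|$. We use
Khintchine's inequality
$\mathbb E|\sum_ts_t\omega_t|\ge(\frac12\sum_ts_t^2)^{1/2}$ \citep{Sza76}. It shows that the
expected regret on $I$ is at least $\frac1{2\sqrt2}\sum_g\sqrt{U(H_g)}$. By the ordering,
$U(H_g)\ge s_{(g)}^2$ and $U(H_g)\ge\frac1d\sum_{m>d}s_{(m)}^2$. Hence
\[
\sum_{g=1}^d\sqrt{U(H_g)}\ge
\frac12\Big(\sum_{m\le d}s_{(m)}+\Big(d\sum_{m>d}s_{(m)}^2\Big)^{1/2}\Big)
\ge\frac{\Psi(I)}{2\sqrt2}.
\]
The expected regret over all segments is thus at least $\frac18\sum_j\Psi(I_j)$, and some
choice of the signs attains this value.
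\end{proof}

To see that both terms of (\ref{B}) are needed, take $s_t=S$ for all $t$. If $|I|=d$, the
best expert has $Q(I)=0$, while the expected regret is $dS/2$. If $|I|\ge\lnN$, then
$\Psi(I)=S\sqrt{|I|\lnN}\ge2\sqrt{SQ(I)\lnN}$, because $Q(I)\le S|I|/4$.

\begin{proof}[Proof of Proposition~\ref{low2}]
Let the loss vectors be independent, equal to $(0,1)$ with probability $3/4$ and to
$(1,0)$ with probability $1/4$. Put $Z=\sum_tw^*_{2,t}$. In these two cases $r_{1,t}$
equals $w^*_{2,t}$ and $-w^*_{2,t}$ respectively. So the expected regret to expert $1$ is
$\frac12\mathbb EZ$, and $\sum_tr_{1,t}^2\le Z$. The guarantee for $k=0$ gives
\[
\tfrac12\mathbb EZ\le\mathbb E\sqrt{\Lambda Z}+\Lambda\le\tfrac14\mathbb EZ+2\Lambda.
\]
By Markov's inequality, $Z\le16\Lambda$ with probability at least $1/2$.

Let $m=\lfloor\frac12\log_4T\rfloor$, and take $\lfloor T/m\rfloor$ disjoint blocks of $m$
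consecutive steps. Each block consists only of vectors $(1,0)$ with probability at least
$T^{-1/2}$. For large $T$, such a block exists with probability greater than $1/2$. Fix a
loss sequence that has such a block and satisfies $Z\le16\Lambda$.

Compare with expert $2$ on this block and with expert $1$ elsewhere. Then $\Rq\ge m-Z$ and
$\sum_jV(I_j)\le m+Z$. Therefore
\[
m-Z\le\sqrt{3\Lambda(m+Z)}+3\Lambda\le\tfrac12(m+Z)+\tfrac92\Lambda,
\]
and so $m\le3Z+9\Lambda\le57\Lambda$.
\end{proof}

\end{document}
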